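# On the Numerical Precision of Consistent Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A masked model predicts each variable from any subset of the others, and it is consistent when these predictions are the conditionals of one joint distribution. Majid et al. (2025) asked for parameterizations that are both consistent and rich. We ask how many digits the outputs of such a model must have. For binary variables and nonzero probabilities written in base 2, the answer is exponential, whatever the architecture. Keeping $d$ variables correlated along a chain takes more than $2^{d-2}$ bits per probability, while $2^{O(d^2)}\log(1/\varepsilon)$ bits suffice to approximate any distribution within $\varepsilon$. With $b$ bits, the joint splits into independent blocks, each governed by at most $b-1$ parities. A Ramsey argument gives the same kind of collapse for every finite set of output values. For a softmax over rational logits of any length, one parity per block remains. None of these restrictions arises when only complementary conditioning sets are modeled.

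## 1 INTRODUCTION

Masked prediction trains one network to supply many conditionals $f_{i|S}(x_i,x_S)\approx p(x_i\mid x_S)$. These need not belong to any joint distribution. Majid et al. (2025) proved that they do exactly when they satisfy a local identity called swap consistency. They also showed that, for binary variables, a logistic head on a summed embedding is consistent only for very simple joints. They left open whether a better parameterization could be consistent and rich.

However a model is parameterized, it ends by writing down a number with finitely many digits. This suggests a question that comes before the choice of architecture: *which joint distributions have conditionals that can all be written down exactly, and how many digits does that take?*

We study the two settings of Majid et al. When each variable is predicted from all the others, precision is no obstacle: two bits support any number of correlated variables.

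When every mask is allowed, consistency ties the lengths of the outputs together. The number of binary digits in a marginal probability depends only on the mask, it records every conditional independence, and it doubles along a chain of dependent variables. As a result, a consistent model with double-precision probabilities cannot keep eight binary variables correlated along a chain. We show that exponential precision is also sufficient. We then treat two other output formats, arbitrary finite sets and rational logits. Together, these results answer the question of Majid et al. in the negative for exact consistency at fixed precision on binary data.

**Related Work.** *Compatibility of conditionals* has classically been studied over the reals (Besag, 1974; Arnold and Press, 1989). Recent work measures its failure in masked language models (Sana et al., 2026) and relates it to decoding order (Kim, 2026). The closest result to ours is Theorem 4.9 of Majid et al., which fixes the architecture and allows real outputs. We fix the output format and allow any architecture.

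Leland and Choi (2025) show that it is NP-hard to approximate a distribution by a model with tractable marginals. Broadrick et al. (2025) separate notions of tractable marginalization, assuming $\mathsf{FP}\ne\#\mathsf P$. Our lower bound is unconditional and already applies to a two-state Markov chain. We know of no earlier bound on the precision that consistency requires.

Several ideas come from elsewhere. Describing conditional independence by supermodular functions is developed by Studený (2005); our function comes from a 2-adic valuation. The link between granular Fourier coefficients and dependence on few parities appears in Gopalan et al. (2011). Theorem 4.6 uses a result of Geiger and Heckerman (1993) and a density argument modeled on Simon (1983). Theorem 4.5 uses Brun's pure sieve.

## 2 PRELIMINARIES

Unless stated otherwise, $X\in\{\pm1\}^d$. **All probabilities are strictly positive**, as they are under a softmax. We abbreviate $S\cup\{i\}$ to $Si$ and write $-J$ for $[d]\setminus J$.

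A family $\{f_{i|S}: i\notin S\}$ is *consistent* if it consists of the conditionals of a joint $p$. By Majid et al. (2025, Theorem 4.6), this holds if and only if
$$f_{i|Sj}\,f_{j|S}=f_{j|Si}\,f_{i|S}\qquad\text{for all } S \text{ and distinct } i,j\notin S. \tag{1}$$

Let $\chi_A(x)=\prod_{j\in A}x_j$ and $\hat g(A)=2^{-d}\sum_x g(x)\chi_A(x)$. Let $x^D$ be $x$ with the coordinates in $D$ negated. We use the moments $m_A=\mathbb E\chi_A(X)$, the *predictors* $h_{i|S}(x)=\mathbb E[X_i\mid x_S]$, and the marginal densities $P_S(x)=2^{|S|}p(x_S)$. These satisfy
$$P_S=\sum_{A\subseteq S}m_A\chi_A,\qquad P_{Si}=P_S\,(1+x_ih_{i|S}). \tag{2}$$
A *context* is an assignment $x_S$. Its *correlation graph* joins two masked variables when they are correlated given $x_S$.

**Definition 2.1** (Precision)**.** *A distribution is $b$-bit if every $p(x_i\mid x_S)$ is a multiple of $2^{-b}$. It is dyadic if it is $b$-bit for some $b$.*

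This covers floating point. If two positive numbers with $b$-bit significands sum to exactly one, the larger lies in $[1/2,1)$, so both are multiples of $2^{-b}$.

The *Markov graph* joins $i$ and $j$ when $h_{i|-i}$ depends on $x_j$. Equivalently, some monomial in the Fourier expansion of $\log p$ contains both. Its components are mutually independent, and we call them *blocks*. A nonempty set of variables is *connected* if it cannot be split into two nonempty independent parts. Every block is connected.

**Definition 2.2** (Twins and Width)**.** *Distinct variables $j,k$ are twins if $p(x^{\{j,k\}})=p(x)$ for all $x$. This partitions the variables into twin classes. The width of $p$ is the largest number of twin classes met by one block.*

Thus $p$ has width at most $r$ exactly when it is a product over disjoint blocks in which each factor is a function of at most $r$ parities of disjoint sets.

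## 3 COMPLEMENTARY CONDITIONING SETS

Suppose first that the model outputs only $f_{i|-i}$ for $i\in[d]$.

**Proposition 3.1** (Low Precision Suffices)**.** *For every $d\ge3$, some distribution of width $d$ has all pairs correlated and all $p(x_i\mid x_{-i})\in\{\frac14,\frac12,\frac34\}$. Moreover, the distributions whose conditionals $p(x_i\mid x_{-i})$ have rational logits are dense.*

For the first claim, take the ferromagnetic Ising ring $p(x)\propto3^{\frac14\sum_t x_tx_{t+1}}$. The odds at site $t$ are $3^{(x_{t-1}+x_{t+1})/2}$. For the second, take $p\propto e^{E(x)}$ with $E$ rational-valued. The restrictions below therefore come from conditioning on every subset.

## 4 GENERAL CONDITIONING SETS

For a nonzero rational $t$, let $\ell(t)$ be minus its 2-adic valuation, and let $\ell(0)=-\infty$. For a non-integer binary fraction, $\ell(t)$ counts the digits after the point. We first observe that this count behaves like an information measure. Proofs are in Appendices A and B.

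**Proposition 4.1** (Digits Detect Dependence)**.** *If $p$ is dyadic, then $\lambda(S):=\ell(P_S(x))$ does not depend on $x$, and*
$$\Delta(i,j\mid S):=\lambda(Sij)-\lambda(Si)-\lambda(Sj)+\lambda(S)\ge0 .$$
*For every $x_S$, the correlation $\rho$ of $X_i$ and $X_j$ given $x_S$ is nonzero if and only if $\Delta(i,j\mid S)>0$. In that case $\ell(\rho^2)=2\Delta(i,j\mid S)$.*

So each dependence costs at least one digit. The central step is that these costs compound.

**Proposition 4.2** (Doubling)**.** *If $p$ is dyadic, $B$ is connected and $|B|\ge2$, then $\lambda(B)\ge2\lambda(B\setminus i)+1$ for every $i\in B$.*

The proof computes the exact length of the top Fourier coefficient of $h_{i|B\setminus i}$. It leads to our main result.

**Theorem 4.3** (Structure of $b$-Bit Models)**.** *Let $p$ be $b$-bit, with $b\ge2$.*

*(a) In every context, each component of the correlation graph has at most $2+\log_2(b-1)$ vertices.*

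*(b) The width of $p$ is at most $b-1$.*

*(c) Every block is a clique of the Markov graph.*

Part (a) allows components of at most 6 variables in single precision ($b=24$) and 7 in double precision ($b=53$). Part (c) does not involve $b$. For example, a Markov chain on three bits with both links dependent is not dyadic at any precision.

Part (b) is tight up to a constant factor. For $d\ge2$, take the least $k$ with $2^k>2\cdot3^{d-1}$ and set
$$P_{[d]}=\prod_j(1+x_j/2)+(3/2)^{d-1}2^{-k}\chi_{[d]} .$$
Its predictors take the values $\frac12$ and $\frac12\pm3^t2^{-k}$ with $0\le t<d$. It has one block and no twins, so it has width $d$, with $b=k+1\le d\log_23+2$.

### 4.1 On Approximating a Target Distribution

A consistent model need only be close to the data distribution. This freedom does not remove the cost.

**Corollary 4.4** (Exponential Precision Is Necessary)**.** *Let $q$ be the stationary Markov chain on $d\ge2$ bits that changes sign with probability $1/4$. If $p$ is $b$-bit and $d_{\rm TV}(p,q)\le1/6$, then $b>2^{d-2}$.*

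Indeed, under $p$ each adjacent covariance is at least $\frac12-\frac13-\frac19>0$, so Theorem 4.3(a) applies to all $d$ variables.

Part (c) might suggest that no precision is enough. In fact, dyadic distributions are dense.

**Theorem 4.5** (Exponential Precision Is Sufficient)**.** *For every distribution $q$ on $\{\pm1\}^d$ and every $\varepsilon\in(0,1/2)$, there is a $b$-bit $p$ with $d_{\rm TV}(p,q)\le\varepsilon$ and $b\le2^{O(d^2)}\log(1/\varepsilon)$.*

### 4.2 On Other Output Formats

One could instead use decimals, a lookup table, or any link function applied to a quantized score. The width is still bounded independently of $d$.

**Theorem 4.6** (Finitely Many Outputs)**.** *For every $M$ there is $R(M)$ such that, for all $d$, any $p$ whose conditionals $p(x_i\mid x_S)$ take at most $M$ distinct values has width at most $R(M)$.*

This classifies the consistent models with outputs in a finite set $V$ containing $\frac12$. In each block, condition all but one member of each twin class to be $+1$. What remains is the law of the class parities. It has at most $R(|V|)$ variables and its conditionals lie in $V$, so it comes from a finite list. Every model is therefore built from this list by taking independent products and splitting bits into random XOR shares. Conversely, these two operations introduce no output other than $\frac12$.

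Finally, a model may store logits and treat their softmax as exact. This includes every ReLU network with rational weights and a softmax head.

**Theorem 4.7** (Rational Logits)**.** *Let the variables take values in any finite alphabet. Suppose the family is consistent and each $f_{i|S}(\cdot,x_S)$ is the softmax of a rational vector. Then the sorted vector of probabilities $f_{i|S}(\cdot,x_S)$ does not depend on $x_S$. For binary variables, $p(x)=2^{-d}\prod_U(1+\theta_U\chi_U(x))$ with the sets $U$ disjoint.*

In such a model, the confidence of a prediction can depend on which positions are visible, but never on the tokens they contain.

### 4.3 On the Assumptions

- **Exactness.** Rounding a consistent family to $b$ bits violates (1) by only $O(2^{-b})$. Our results do not limit approximate consistency.
- **Base 2.** The Pólya urn $f_{i|S}(1,x_S)=(1+\#\{j\in S:x_j=1\})/(2+|S|)$ correlates all pairs using ratios of $O(\log d)$-bit integers. The exponential rate thus depends on the format, and $R(M)$ must grow with $M$.
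- **Positivity.** Exact copies of one fair bit are all correlated and need only the outputs $0,\frac12,1$.
- **Binary variables.** Take four-valued tokens $(c_j,s_j)\in\{\pm1\}^2$ and $p\propto1+\frac12\phi(c)\prod_js_j$. For every $\pm1$-valued function $\phi$, all conditionals lie in $\{\frac18,\frac14,\frac38\}$.

## 5 CONCLUSION

For binary data, the output format alone limits what an exactly consistent masked model can represent. With binary fractions, the precision needed to approximate every distribution to a small fixed error lies between $2^{d-2}$ and $2^{O(d^2)}$ bits. We leave open the exact exponent and the corresponding bound for larger alphabets. Our bound on $R(M)$ comes from Ramsey's theorem and is very large. Is $R(M)$ polynomial?

## A PROOFS FOR BINARY FRACTIONS

We call $\ell(t)$ the length of $t$. It satisfies $\ell(st)=\ell(s)+\ell(t)$ and $\ell(s+t)\le\max(\ell(s),\ell(t))$, with equality in the latter when the two lengths differ. Real size enters through one fact:
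$$t\in\mathbb Z[\tfrac12],\quad 0<|t|<1\quad\Longrightarrow\quad\ell(t)\ge1. \tag{3}$$

### A.1 Proof of Proposition 4.1

By (3), each value $h$ of a predictor has $\ell(1+h)=\ell(1-h)=\max(0,\ell(h))$. By (2), flipping one coordinate therefore leaves $\ell(P_S(x))$ unchanged. So $\lambda$ is well defined, $\lambda(\emptyset)=0$, and
$$\lambda(Si)-\lambda(S)=\max\bigl(0,\ell(h_{i|S}(x))\bigr)\quad\text{for every }x. \tag{4}$$

Fix $x_S$. Let $u_i,u_j$ be the conditional means and $c$ the conditional covariance. Put $\alpha=\ell(1\pm u_i)$ and $\beta=\ell(1\pm u_j)$. At $x_i=x_j=1$,
$$P_{Sij}/P_S=(1+u_i)(1+u_j)+c .$$
If $c=0$, this gives $\Delta=0$.

Suppose $c\neq0$. The regression slope $c/(1-u_i^2)$ is half the difference of two values of $h_{j|Si}$. By (3), $\ell(c)\ge2\alpha+1$. Likewise $\ell(c)\ge2\beta+1$, so $\ell(c)>\alpha+\beta$. Hence $\Delta=\ell(c)-\alpha-\beta\ge1$, and $\rho^2=c^2/\bigl((1-u_i^2)(1-u_j^2)\bigr)$ has length $2\Delta$. ∎

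We record two consequences. First, $\lambda$ is monotone and supermodular. For disjoint $A,A'$, the difference $\lambda(A\cup A')-\lambda(A)-\lambda(A')$ expands into terms $\Delta$ by the same chain rule as mutual information. Therefore
$$\lambda(A\cup A')\ge\lambda(A)+\lambda(A'),\quad\text{with equality if and only if }X_A\perp X_{A'}. \tag{5}$$

Second, call $j\in S$ *free in $S$* if $h_{j|S\setminus j}\equiv0$, so that $X_j$ is a fair coin independent of $X_{S\setminus j}$. By (4), this is equivalent to $\lambda(S\setminus j)=\lambda(S)$. Möbius inversion gives $m_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}P_A(\mathbf 1)$, so
$$\ell(m_S)\le\lambda(S),\quad\text{with equality if no variable is free in }S. \tag{6}$$

### A.2 Proof of Proposition 4.2

**Lemma A.1.** *For $A\subseteq S$, we have $\ell\bigl(\widehat{1/P_S}(A)\bigr)\le\lambda(A)-2\lambda(S)$, with equality when $A=\emptyset$.*

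*Proof.* Both sides add over independent parts of $S$, so assume that $S$ is connected. A single free variable has $P_S=1$, and the claim is clear. Otherwise no variable is free in $S$. Write
$$P_S=m_S\chi_S\Bigl(1+\sum_{\emptyset\ne C\subseteq S}g_C\chi_C\Bigr),\qquad g_C=m_{S\setminus C}/m_S .$$
Let $r(C)=\lambda(S)-\lambda(S\setminus C)$. This function is monotone and submodular, hence subadditive. For nonempty $C$, (6) gives $\ell(g_C)\le-r(C)\le-1$.

The geometric series for the reciprocal thus converges in the 2-adic numbers, and
$$m_S\,\widehat{1/P_S}(A)=\sum(-1)^ng_{C_1}\cdots g_{C_n}.$$
The sum runs over tuples of $n\ge0$ nonempty sets with symmetric difference $S\setminus A$. Each tuple covers $S\setminus A$, so each term has length at most $-r(S\setminus A)=\lambda(A)-\lambda(S)$. Since $\ell(m_S)=\lambda(S)$, the inequality follows.

Now let $A=\emptyset$. The only term with $n\le1$ is $-g_S=-1/m_S$, of length exactly $-\lambda(S)$. It remains to show that $\sum_tr(C_t)>\lambda(S)$ whenever $n\ge2$. This is clear if $C_1=S$. Otherwise the remaining sets cover $S\setminus C_1$, and (5) gives
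$$\sum_t r(C_t)\ge r(C_1)+r(S\setminus C_1)=2\lambda(S)-\lambda(S\setminus C_1)-\lambda(C_1)>\lambda(S).\qquad∎$$

*Proof of the proposition.* Let $S=B\setminus i$ and $h=h_{i|S}$. Comparing coefficients of $x_i$ in (2),
$$\chi_Sh=\frac1{P_S}\sum_{A\subseteq S}m_{B\setminus A}\chi_A,\qquad\text{so}\qquad \hat h(S)=\sum_{A\subseteq S}m_{B\setminus A}\,\widehat{1/P_S}(A). \tag{7}$$
No variable is free in $B$. By (6) and Lemma A.1, the term $A=\emptyset$ has length exactly $\lambda(B)-2\lambda(S)$. Every other term has length at most $\lambda(B\setminus A)+\lambda(A)-2\lambda(S)$, which is strictly smaller by (5).

Thus $\hat h(S)$ is nonzero and has length $\lambda(B)-2\lambda(S)$. It is a uniform average of $2^d$ binary fractions in $(-1,1)$. By (3), its length is at least 1. ∎

### A.3 Proof of Theorem 4.3

By (4), $\lambda(B)-\lambda(B\setminus i)\le b-1$. Together with Proposition 4.2, this gives
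$$\lambda(B\setminus i)\le b-2\qquad\text{for connected }B\ni i\text{ with }|B|\ge2. \tag{8}$$

**(a)** Conditioning preserves the $b$-bit property, so take the empty context. Order a component of size $k\ge2$ so that each prefix $B_t$ induces a connected subgraph. Each $B_t$ is then a connected set, and Proposition 4.2 gives $\lambda(B_t)\ge2^{t-1}-1$. By (8), $2^{k-2}-1\le b-2$.

**(b)** Let $\tau(B)$ count the twin classes of non-free variables in the marginal on $B$. We prove $\tau(B)\le\lambda(B)$ by induction on $|B|$. Deleting free variables changes neither side, so assume that $B$ is nonempty and has none.

Choose $i\in B$ to maximize $\lambda(B\setminus i)$. Put $S=B\setminus i$ and $\phi=\chi_Sh_{i|S}$. Suppose that flipping $D\subseteq S$ preserves $P_S$. By (7),
$$\frac{\phi(x)-\phi(x^D)}2=\frac1{P_S(x)}\sum_{A\subseteq S:\ |A\cap D|\text{ odd}}m_{B\setminus A}\chi_A(x).$$
Each $A$ in the sum is nonempty, so $\ell(m_{B\setminus A})\le\lambda(S)$ by the choice of $i$. The right side therefore has length at most 0. By (3), the left side vanishes.

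Since $P_B=P_S(1+\chi_B\phi)$, it follows that $P_B$ is preserved by flipping $D$ if $|D|$ is even, and by flipping $D\cup\{i\}$ if $|D|$ is odd. So twins in $S$ remain twins in $B$, and variables free in $S$ become twins of $i$. Hence
$$\tau(B)\le\tau(S)+1\le\lambda(S)+1\le\lambda(B).$$
This completes the induction. For a block with at least two variables, the same chain and (8) give $\tau(B)\le b-1$. A singleton block meets one class.

**(c)** Let $i,j,k$ be distinct, with $i,j$ nonadjacent, and let $S=-\{i,j,k\}$. Then $\Delta(i,j\mid Sk)=0$, so the definition of $\Delta$ gives
$$\Delta(i,j\mid S)+\Delta(i,k\mid Sj)=\Delta(i,k\mid S). \tag{9}$$
Since $X_k$ is binary, the law of total covariance gives $\rho_{ij}=\rho_{ik}\rho_{kj}$ in any context $x_S$. If both factors were nonzero, Proposition 4.1 would give
$$\Delta(i,j\mid S)=\Delta(i,k\mid S)+\Delta(k,j\mid S)>\Delta(i,k\mid S),$$
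contradicting (9). By symmetry, assume $\rho_{ik}=0$. Then (9) forces $\Delta(i,k\mid Sj)=0$, so $i,k$ are nonadjacent. Thus nonadjacent vertices have no common neighbor. ∎

### A.4 Proof of Theorem 4.5

Mix $q$ with weight $\varepsilon/2$ of the uniform distribution. We keep $m_\emptyset=1$ and choose each other $m_W\in\mathbb Z[\frac12]$ within $\eta=\varepsilon2^{-d-2}$ of the corresponding moment of the mixture. Any such choice defines a positive $p$ within $\varepsilon$ of $q$.

Encode a context by $y\in\{-1,0,1\}^d$, with 0 for a masked variable. Its density is $P(y)=\sum_Am_A\chi_A(y)$. Write $y\succeq z$ if $y$ extends $z$. Divisibility below is in $\mathbb Z[\frac12]$.

We will arrange that every odd prime $\pi$ dividing some $P(y)$ has an *owner* $z$ with two properties:

- If $y\succeq z$, then $\pi$ divides $P(y)$ and $P(z)$ to the same power.
- If $y\not\succeq z$, then $\pi\nmid P(y)$.

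Then $P(y')/P(y)\in\mathbb Z[\frac12]$ whenever $y'\succeq y$, so $p$ is dyadic.

**Step 1: Auxiliary linear forms.** Let $z$ have support $U\ne\emptyset$. For $J$ disjoint from $U$, put
$$R_{z,J}=\sum_{A\subseteq U}\chi_A(z)\,m_{A\cup J}.$$
Then $R_{z,\emptyset}=P(z)$, and $P(y)=\sum_JR_{z,J}\chi_J(y)$ for $y\succeq z$.

For $y\not\succeq z$, use the equations $R_{z,J}=0$ to eliminate every $m_{U\cup J}$ from $P(y)$. Call the result $L_{z,y}$. It is a linear form in $(m_A)_{A\not\supseteq U}$ with integer coefficients in $[-2,2]$. It is not the zero form, because a point mass extending $y$ but not $z$ satisfies the equations and has $P(y)\ne0$.

**Step 2: Choosing the moments.** Process the nonempty sets $W$ in order of size. A form $L_{z,y}$ is *complete* once all moments occurring in it are chosen. Let $\kappa=3^d$, and call an odd prime *small* if it is at most $2\kappa$, and *large* otherwise. Choose $m_W$ subject to these rules.

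1. Every small prime divides $m_W$.
2. If the owner $z$ of $\pi$ has support $U\subsetneq W$, and $\pi^a$ exactly divides $P(z)$, then $\pi^{a+1}\mid R_{z,W\setminus U}$.
3. If the owner $z$ of $\pi$ has support not contained in $W$, then $\pi$ divides no $L_{z,y}$ completed at this step.
4. If a large unowned prime divides a previously completed form, it divides no $P(z)$ with $z$ of support $W$.
5. No form completed at this step has value zero.

Afterwards, each unowned odd prime dividing some $P(z)$ with $z$ of support $W$ is assigned one such $z$ as its owner.

Consider a prime $\pi$ assigned to $z$ at step $W$. It is large, since rule 1 makes every $P(y)\equiv1$ modulo small primes. By rule 4, it divides no earlier completed form. The forms $L_{z,y}$ contain no moment indexed by a superset of $W$, so rule 3 covers all the remaining ones.

At the end, rule 2 gives $P(y)\equiv P(z)\pmod{\pi^{a+1}}$ for $y\succeq z$. For all other $y$, it gives $P(y)\equiv L_{z,y}\not\equiv0\pmod\pi$. These are the two required properties.

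**Step 3: Existence and size.** For $|W|=s$, take $m_W=n2^{-k_s}$ with $n\in\mathbb Z$ and
$$k_s=(4\kappa)^sC_0^{\,d}\lceil\log_2(1/\varepsilon)\rceil,$$
where $C_0$ is a large absolute integer. Since $0<P(z)\le2^d$, rules 1 and 2 amount to one congruence $n=n_0+Qt$, with
$$\log_2Q\le2\kappa\log_2(2\kappa)+2\kappa(k_{s-1}+d).$$
Completed forms are nonzero and have absolute value at most $2^{d+1}$. So rules 3 and 4 concern at most $\omega=2\kappa^2(k_d+d+1)$ large primes, none dividing $Q$. They exclude at most $\kappa$ residues of $t$ modulo each. Rule 5 excludes at most $\kappa^2$ values of $t$.

The excluded densities are each at most $1/2$, and their sum is $\sigma\le\kappa(1+\ln\omega)$. Truncate inclusion–exclusion at the least odd order $j\ge8\sigma+1$. Among any $T$ consecutive integers, the number satisfying rules 3 and 4 is at least
$$T\Bigl(4^{-\sigma}-\frac{\sigma^{j+1}}{(j+1)!}\Bigr)-(1+\kappa\omega)^j\ \ge\ \tfrac12T4^{-\sigma}-(1+\kappa\omega)^j .$$
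This exceeds $\kappa^2$ for some $T$ with $\log T=O(\kappa\log^2\omega)$.

A valid $m_W$ within $\eta$ of its target therefore exists if $k_s\ge\log_2(QT/\eta)$. The right side is at most $k_s/2+O(\kappa\log^2\omega)+\log_2(1/\varepsilon)$. Also $\log\omega=O(d^2+d\log C_0+\log\log(4/\varepsilon))$. So the condition holds for large $C_0$.

Finally, $p$ is dyadic with $\lambda([d])\le k_d$. By (4), it is $(k_d+1)$-bit. ∎

## B PROOFS FOR OTHER OUTPUT FORMATS

### B.1 Proof of Theorem 4.6

Let $V=\{v_1,\dots,v_M\}$ be the set of conditional probabilities of $p$. Record which relations $v_a+v_{a'}=1$ and $v_av_{a'}=v_cv_{c'}$ hold. There are finitely many possible records, and we fix one set realizing each.

Replacing $V$ by its representative preserves normalization and (1), so it yields another positive joint. The Markov graph is unchanged. So are the twins, since $j,k$ are twins exactly when $p(x_j\mid x_{-j})=p(x_k\mid x_{-k})$ for all $x$.

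We may therefore fix $V$ and let constants depend on it. Let $\gamma$ be the smallest gap in $V\cup\{0,1\}$. Call a distribution *admissible* if its conditionals lie in $V$. Marginalizing, conditioning and negating variables preserve admissibility. All distributions below are admissible.

We will show that, after merging twins, each block has bounded degree and bounded diameter.

**Lemma B.1.** *There is an integer $C$ such that every correlation graph has maximum degree at most $C$.*

*Proof.* Suppose $X_i$ is correlated with each variable in a set $N$ of size $n$. Negate variables to make these correlations positive. Let $Z$ count the $+1$'s in $X_N$.

The event $X_i=1$ has probability at least $\gamma$, and it raises each $\Pr(X_j=1)$, $j\in N$, by at least $\gamma$. So $\operatorname{Var}Z\ge\gamma^3n^2$. Now observe $X_i=1$. Since $\Pr(X_i=1\mid X_N)\ge\gamma$, the new law of $X_N$ is pointwise at least $\gamma$ times the old one. The new variance is therefore at least $\gamma^4n^2$.

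Hence some member of $N$ is now positively correlated with at least $4\gamma^4n-1$ others in $N$. This is at least $\gamma^4n$ when $n\ge\gamma^{-4}$. Repeat with that member and those neighbors. If initially $n\ge\gamma^{-4M}$, some probability increases strictly $M$ times, which is impossible. ∎

**Lemma B.2.** *For $n$ sufficiently large, an exchangeable law on $n$ variables gives each string with $t$ minus signs a probability of the form $ca^t$ or $c+c'(-1)^t$, where $a,c>0$.*

*Proof.* By exchangeability and Lemma B.1, there is no correlation while at least $C+2$ variables are masked. So any $n-C$ variables are i.i.d., with some mean $u$. By (2) and symmetry,
$$P_{[n]}(x)=\prod_j(1+ux_j)+(-1)^tg(t)$$
for a polynomial $g$ of degree less than $C$.

The ratio $P_{[n]}/\prod_j(1+ux_j)$ is a quotient of two products of $C$ elements of $V$. With $a=(1-u)/(1+u)$, it follows that $g(t)a^{-t}$ takes at most $2M^{2C}$ values on $\{0,\dots,n\}$. By Rolle's theorem, it takes each value at most $C$ times unless it is constant. For large $n$ it is thus constant. So either $g=0$, or $a=1$ and $g$ is constant. ∎

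**Lemma B.3.** *There is $\delta>0$ such that every value taken by a pair $(h_{i|S},h_{i'|S'})$ is taken on at least a $\delta$ fraction of $\{\pm1\}^d$.*

*Proof.* We first show that, for a large constant $N$, no level set meets an $N$-dimensional subcube in exactly one point $x$. Negate variables so that $x=\mathbf 1$. Fix $n\ge3$ large enough for Lemma B.2.

Consider sets $U$ of at most $n$ varying coordinates of the subcube, excluding $i$ and $i'$. Color $U$ by $|U\cap S|$, by the ratios
$$p\bigl((x^U)_S,\ X_i=s\bigr)\big/\,p(x_S,\ X_i=s),\qquad s=\pm1,$$
and by the same data for $(i',S')$. Each ratio is a product of at most $n$ conditional odds, so the number of colors is bounded. For large $N$, Ramsey's theorem gives an $n$-set $T$ whose subsets have colors depending only on their size.

We claim that flipping two coordinates of $T$ preserves $h_{i|S}(x)$. This is clear if $T\cap S=\emptyset$. Otherwise $T\subseteq S$. Given $x_{S\setminus T}$, let $q$ be the law of $X_T$, and let $q_\pm$ be its laws given also $X_i=\pm1$. All three are exchangeable.

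By Lemma B.2, each is a combination of functions $a^t$ with exactly one positive base, which has a positive coefficient, and possibly the base $-1$. At most four bases occur, and their functions are linearly independent on $\{0,\dots,n\}$. Since $q$ is a proper mixture of $q_+$ and $q_-$, these two have the same positive base. So $q_+=q_-$, or both depend only on parity. In either case Bayes' rule gives the claim. The same holds for $h_{i'|S'}$, so the level set has a second point in the subcube.

Now take any nonempty level set. Repeatedly fix a coordinate that varies on it to its less frequent value. The relative density never increases. The process ends with one point in a subcube, whose dimension must be less than $N$. So $\delta=2^{-N}$ works. ∎

**Lemma B.4.** *There is $L$ such that the function $h_{i|S}$ changes at most $L$ times along any increasing chain of sets $S$.*

*Proof.* Refine the chain to single steps, and reveal a uniformly random $x$ along it. Before each step, the current value is a strict convex combination of the two possible next values. So the past determines whether the value moves, and a move is upward with probability $1/2$.

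There cannot be $M$ upward moves in a row. The expected number of moves is therefore at most the expected wait for $M$ consecutive heads, which is at most $M2^M$. By Lemma B.3, each change of the function produces a move with probability at least $\delta$. Take $L=M2^M/\delta$. ∎

**Lemma B.5.** *For all $i$ and $S$, the number of distinct functions $h_{i|S\setminus k}$, $k\in S$, is bounded by a constant.*

*Proof.* We induct on the largest number of changes along a chain ending at $S$. This is at most $L$, and the case 0 is trivial. Write $g_J=h_{i|S\setminus J}$.

Suppose many of the $g_k$ are pairwise distinct and differ from $g_\emptyset$. For each such $k$, induction labels the distinct functions $g_{kl}$ by boundedly many labels $e_k(l)$. Color the pair $k<l$ by $(e_k(l),e_l(k))$, and take a monochromatic set $T$ of size $n\geq3$. By Ramsey's theorem, it suffices to bound $n$.

For $k<l<l'$ in $T$, we have $g_{kl}=g_{kl'}=g_{ll'}$. So all the $g_{kl}$ equal one predictor $g$, which does not depend on $x_T$. Let $F=(g_\emptyset-g)P_S$. By (2), averaging $F$ uniformly over the coordinates $J\subseteq T$ gives $(g_J-g)P_{S\setminus J}$. This vanishes when $|J|=2$, so
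$$F=\chi_T\Bigl(c_0+\sum_{k\in T}c_kx_k\Bigr),\qquad (g_k-g)P_{S\setminus k}=c_k\chi_{T\setminus k},$$
where the coefficients depend only on $x_{S\setminus T}$.

At most one $g_k$ equals $g$. By Lemma B.3, some $x_{S\setminus T}$ makes at least $\delta(n-1)$ of the $c_k$ nonzero. Choose $x_T$ so that all nonzero terms in the parentheses have the same sign. Each nonzero $c_k$ satisfies $|c_k|\ge2\gamma P_{S\setminus k}\ge\gamma P_S$. Hence $2P_S\ge|F|\ge\delta(n-1)\gamma P_S$, which bounds $n$. ∎

**Lemma B.6.** *There is $D$ such that the Markov neighbors of any variable $i$ meet at most $D$ twin classes.*

*Proof.* Take many neighbors of $i$, no two of them twins. By Lemma B.5, for each $j$ the distinct functions $h_{j|-\{j,k\}}$ have boundedly many labels $e_j(k)$. Color pairs as before and take a monochromatic set $T$ of size $n$. Again it suffices to bound $n$.

If $k,l\in T$ lie on the same side of $j\in T$, then $h_{j|-\{j,k\}}=h_{j|-\{j,l\}}$. Hence $X_j\perp X_l\mid X_{-\{j,k,l\}}$. This conclusion is symmetric in $j$ and $l$, and they cannot both be the middle element. So it holds for all distinct $j,k,l\in T$.

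Let $O=-T$. By positivity, any $n-1$ variables of $T$ are mutually independent given $x_O$. Thus
$$P_{[d]}/P_O=\prod_{j\in T}(1+u_jx_j)+w\chi_T,$$
where $u_j=h_{j|O}$ and $w$ are functions of $x_O$. It follows that
$$h_{j|-j}-u_j=\frac{w\,\chi_{T\setminus j}}{\prod_{l\in T\setminus j}(1+u_lx_l)}. \tag{10}$$

At most one $u_j$ vanishes identically, since two such variables would be twins. Each coordinate $o\in O$ affects at most $C/\delta$ of the $u_j$. Indeed, if it affects $u_j$, then by Lemma B.3 the variables $X_o,X_j$ are correlated in a $\delta$ fraction of the contexts $x_{O\setminus o}$. Lemma B.1 allows at most $C$ such $j$ per context.

For uniform $x_O$, let $Z=\sum_j\mathbf 1[u_j\ne0]$. By Lemma B.3, $\mathbb EZ\ge\delta(n-1)$. Each nonconstant Fourier monomial occurs in at most $C/\delta$ summands, so Cauchy–Schwarz gives $\operatorname{Var}Z\le Cn/\delta$. For large $n$, Chebyshev's inequality gives $\Pr(Z\le M)<\delta$.

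Wherever $Z>M$, the denominator in (10) takes more than $M$ positive values as $x_T$ varies. This forces $w=0$ there. So the set $\{w\ne0\}=\{h_{j|-j}\ne h_{j|O}\}$ has density below $\delta$, and by Lemma B.3 it is empty.

Thus $u_j=h_{j|-j}$ for all $j\in T$. Each of these depends on $x_i$, and $i\in O$. So $n\le C/\delta$. ∎

*Proof of the theorem.* Geiger and Heckerman (1993, Theorems 11–13) prove that, in a strictly positive binary distribution, two variables that are independent in every context can be separated by a partition of all the variables into two independent sets. So any $i,j$ in one block are correlated in some context. Choose such a context with as few masked variables as possible.

Every other masked $X_k$ is correlated with $X_i$. Otherwise the law of total covariance would give $\operatorname{Cov}(X_i,X_j)=\mathbb E\operatorname{Cov}(X_i,X_j\mid X_k)$, and some value of $X_k$ would extend the context. By Lemma B.1, at most $C+1$ variables are masked.

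The observed variables cannot separate $i$ from $j$ in the Markov graph, so $i$ and $j$ are at distance at most $C$. Twins occur in the same monomials of $\log p$, so they have the same other neighbors. After merging twins, each block therefore has degree at most $D$ and diameter at most $C$. It has at most $(D+1)^C$ vertices. ∎

### B.2 Proof of Theorem 4.7

Let $N$ be a common denominator of the logits, and let $\xi=e^{1/N}$. Shift each logit vector to have minimum zero. Then
$$f_{i|S}(a,x_S)=\xi^{n_a}/Z_{i|S}(x_S),\qquad Z_{i|S}(x_S)=\sum_a\xi^{n_a},$$
where $Z_{i|S}(x_S)$ is an integer polynomial in $\xi$ with nonzero constant term.

Since $\xi$ is transcendental (Hermite), (1) is an identity of rational functions. Comparing orders of vanishing at zero cancels the monomials and leaves
$$Z_{i|Sj}(x_S,x_j)\,Z_{j|S}(x_S)=Z_{j|Si}(x_S,x_i)\,Z_{i|S}(x_S).$$
The right side does not involve $x_j$, so $Z_{i|Sj}$ does not depend on $x_j$. This applies to every observed coordinate. The polynomial $Z_{i|S}$ determines the multiset $\{n_a\}$, which proves the first claim.

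For binary variables, each $|h_{i|S}|$ is therefore constant. Suppose $X_i,X_j$ are correlated given $x_S$. Then in that context $h_{i|Sj}=\theta x_j$ and $h_{j|Si}=\theta'x_i$, with $|\theta|,|\theta'|<1$. Averaging gives $h_{i|S}=\theta h_{j|S}=\theta\theta'h_{i|S}$, so $h_{i|S}=0$. In other words, a nonzero prediction is never changed by a further observation.

If $p$ is uniform, we are done. Otherwise take a minimal nonempty $U$ with $m_U\ne0$. Then $P_U=1+m_U\chi_U$, and $h_{i|U\setminus i}$ never vanishes for $i\in U$. Hence $h_{i|-i}=h_{i|U\setminus i}$ for these $i$. No edge of the Markov graph leaves $U$, so $X_U$ is independent of the remaining variables. Induction on those variables completes the proof. ∎
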